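# Sparse Optimal Transport to Inverse-Polynomial Accuracy with Almost-Linearly Many Nearest-Neighbor Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratically regularized optimal transport (QROT) is used because its optimal plan is sparse, yet standard solvers examine every pair of points. We show that the work can be made almost proportional to the size of the plan. Consider $N$ points whose optimal plan has $s$ nonzero entries. Assume that the costs, the regularization parameter and the common denominator of the marginals are polynomially bounded. For every fixed $\varepsilon>0$, our randomized algorithm reaches any fixed inverse-polynomial accuracy with $O(sN^{\varepsilon})$ operations on dynamic weighted nearest-neighbor structures and $O(sN^{\varepsilon})$ further time. It does not know $s$, and it assumes no geometry in the costs. Its core is a minimum-cost flow method that solves unregularized transport, under the same assumptions, with $O(N^{1+\varepsilon})$ such operations and further time. For Euclidean or squared Euclidean costs on arbitrary planar point sets, the total time for QROT is $O(sN^\varepsilon)$.

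## 1 Introduction

Given a cost matrix $C\in\mathbb R_+^{n\times m}$ and positive probability vectors $\nu,\mu$, the QROT problem (Blondel et al., 2018; Lorenz et al., 2021) is

$$\min_{\Pi\ge0,\ \Pi\mathbf 1=\nu,\ \Pi^T\mathbf 1=\mu}\ \Phi(\Pi),\qquad \Phi(\Pi)=\langle C,\Pi\rangle+\frac\gamma2\|\Pi\|_F^2. \tag{1}$$

Write $N=n+m$. For $\gamma>0$ the minimizer $\Pi^*$ is unique, and its number $s$ of nonzero entries is often far below $nm$.

Our starting point is the S5N method of *A Semi-smooth, Self-shifting, and Singular Newton Method for Sparse Optimal Transport*, which uses this sparsity to solve its Newton systems quickly. However, its gradient is a sum over all $nm$ pairs, its guarantees are asymptotic, and nothing ties the sparsity of its iterates to that of $\Pi^*$. This leaves open whether a sparse plan can be computed at a cost proportional to its own size.

To avoid reading all of $C$, an algorithm needs some other access to it. The standard one in computational geometry is a dynamic weighted nearest-neighbor (NN) structure, which finds the column of least reduced cost for a given row. The difficulty is that the weights are dual variables, so each change of a dual variable costs an update. Even for $\gamma=0$, the published methods in Table 1 use about $N^{3/2}$ operations for assignment and $N^2$ for general marginals.

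Our contributions are as follows. All of them assume polynomially bounded data, and $\varepsilon>0$ is any fixed constant.

1. We solve uncapacitated minimum-cost flow on acyclic networks with $N$ vertices, to inverse-polynomial accuracy, using $O(N^{1+\varepsilon})$ NN operations and further time (Theorem 1). The solution is exact when the costs are integers.
2. We solve QROT to inverse-polynomial accuracy using $O(sN^\varepsilon)$ NN operations and further time (Theorem 2).
3. We deduce running times for geometric costs. These include $O(sN^\varepsilon)$ for planar QROT with Euclidean or squared Euclidean cost, and $O(N^{1+\varepsilon})$ for planar bottleneck matching with integer coordinates (Section 5).

Table 1: Transport algorithms based on NN structures. The notation $\tilde O$ hides logarithmic factors.

| | Problem | Accuracy | NN operations |
|---|---|---|---|
| Vaidya (1989) | Assignment | Exact | $\tilde O(N^2)$ |
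| Sharathkumar & Agarwal (2012) | Assignment | Exact, polynomial integer costs | $\tilde O(N^{3/2})$ |
| Agarwal et al. (2017) | Transport | Exact | $\tilde O(N^2)$ |
| Theorem 1 | Transport, polynomial data | Inverse-polynomial | $O(N^{1+\varepsilon})$ |
| Theorem 2 | QROT, polynomial data | Inverse-polynomial | $O(sN^{\varepsilon})$ |

## 2 The Guarded Flow Method

### 2.1 Nearest-Neighbor Access

Arithmetic on real numbers has unit cost. The constants $a\ge1$ and $\varepsilon>0$ are fixed, and $N$ is large in terms of them. "With high probability" means with probability at least $1-N^{-a}$.

Consider a directed graph with arc costs $c_{uv}$, where $c_{uv}=\infty$ if the arc is absent.

**Definition 1.** *An NN structure stores a multiset of vertices $u$ with real weights $w_u$. An NN operation creates an empty structure, inserts or deletes an element, or answers a query. A query at $v$ returns a stored $u$ minimizing $c_{vu}+w_u$, or one minimizing $c_{uv}+w_u$, together with that cost.*

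**Assumption 1.** *The graph is acyclic and has $N$ vertices. Its arcs are uncapacitated, with costs in $[0,N^a]$. The supply vector $b$ is integral, satisfies $\|b\|_1\le N^a$, and admits a feasible flow.*

We write OPT for the minimum cost. For potentials $\pi$, the *slack* of an arc is $\bar c_{uv}=c_{uv}+\pi_u-\pi_v$.

### 2.2 The Algorithm

Let $\rho\le1/6$ be a small constant multiple of $\varepsilon$, and set

$$L=\Big\lceil\frac{3a+6}{\rho}\Big\rceil,\quad \psi=\big\lceil N^{\rho/(6L+18)}\big\rceil,\quad \Lambda=\psi^{6L+18},\quad K=\Lambda^4,\quad \delta=\Lambda^{-3},\quad \theta=\psi^7\delta .$$

Then $\Lambda=\Theta(N^\rho)$, and $\psi$ dominates every factor $N^{o(1)}$.

We add a hub $o$, joined to every vertex in both directions at cost $N^{a+1}$, and first route all supplies through it. The flow is then improved in *epochs*.

An epoch starts with a feasible flow supported on a forest and an upper bound $G$ on its optimality gap. Within the epoch we multiply all costs by $2\Lambda KN/G$. Let $M$ be the rescaled hub cost, and put

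$$x_0=\frac1{2\Lambda M},\qquad x_\ell=\Lambda^\ell x_0 .$$

**Energy.** The flow is carried by *edges*, which are copies of arcs. Parallel copies are allowed. Each edge has a flow $f_e>0$ and a reference value $z_e$, equal to $f_e$ when the edge is created. An edge with $z_e<x_0/2$ is *frozen*, and its flow no longer changes. The energy is

$$P=\sum_e c_ef_e+\sum_e\frac{(f_e-z_e)^2}{2z_e^2}.$$

The algorithm makes three kinds of move.

**Cycle steps.** Each unfrozen edge has a stored flow $\tilde f_e$, a stored gradient $g_e=c_e+(\tilde f_e-z_e)/z_e^2$, and length $1/z_e$. These are passed to the solver of Fact 1 in Appendix A, with $\xi=\delta/(10\kappa)$ and $\Gamma=10\xi^2$. We refresh $\tilde f_e$ whenever the solver reports $e$ or an insertion changes $f_e$. Hence $|\tilde f_e-f_e|\le\xi z_e$.

When the solver has no step to take, we say that the flow is at *equilibrium*. By the negative-cycle criterion, there then exist potentials $\pi$ with

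$$|g_e+\pi_u-\pi_v|\le\delta/z_e\qquad\text{for every unfrozen edge }e=(u,v). \tag{2}$$

We fix one such $\pi$ at each equilibrium for the analysis. The algorithm never computes it.

**Resets.** If a refresh finds $|f_e-z_e|\ge z_e/4$, we set $z_e\leftarrow f_e$.

**Insertions.** An edge of *level* $\ell$ is created with flow $x_\ell$. It is *live* until its first reset, at which point it *dies*. A dead edge continues to carry flow.

Every vertex $v$ always has $K$ live level-0 edges to the hub. Each is created together with a companion edge $(o,v)$ of the same flow, and is replaced in the same way when it dies. Edges of higher levels are chosen in Section 2.3.

---
**Algorithm 1** The guarded flow method

1. Route all supplies through the hub, and set $G=N^{2a+1}$.
2. While $G\ge N^{-a}$, perform the following epoch.
   - (a) Rescale the costs. Create the level-0 edges and the root frame.
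   - (b) Take cycle steps and resets until equilibrium. Then refresh the labels.
   - (c) If some guard has a tight arc, insert it and go to (b).
   - (d) Cancel cycles to obtain a forest (Fact 4). Set $G\leftarrow\big(1-\frac1{2\Lambda+2}\big)G$.
3. Return the flow.

---

### 2.3 Arc Selection

We track $\pi$ only within well-connected vertex sets, and only up to a shift on each set. Better connected sets receive more accurate values.

**Definition 2.** *A frame of level $\ell$ and capacity $r$ consists of $r$ slots. A slot starts empty, becomes present when it is filled with a vertex, and may later retire permanently. Different slots may hold the same vertex. At each equilibrium the present slots carry labels $p$, and the following hold.*

- **(F1)** *Ignoring directions, any two present slots are joined by a path of $O(\psi^3\log N)$ live level-$\ell$ edges, even after any $K/\psi^4$ edges are removed.*
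- **(F2)** *The values $p_v-\pi_v$ lie in an interval of length $\theta/(2x_\ell)$.*

The *root frame* has level 0 and contains all $N$ vertices.

Each frame has a *guard*, which is responsible for the arcs between its present slots. A guard works in *runs*, each divided into *phases*. Consider a guard of level $\ell$ and capacity $r$.

At the start of a phase, it forms the multigraph on its $r$ slots whose edges are the live edges it has inserted in the current run. It adds $K$ loops at each slot and decomposes this graph into $\psi^{-3}$-expanders, called *clusters*. Edges that die during the phase are deleted by expander pruning (Fact 2). The unpruned part of a cluster is its *core*.

Each edge that the guard inserts has an *owner* at one end and a *target* at the other. The edge is *usable* if it was inserted in the current phase, is live, and has a present, unpruned owner. Put $D=20\psi K$. The guard follows four rules.

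1. **Child frames.** Each cluster $A$ has a child frame of level $\ell+1$ and capacity $41\psi|A|$, containing the present slots of its core. A present slot joins this frame as a *satellite* when it is the target of $K$ usable edges with owners in $A$. It leaves when this number falls to $K/2$, or when it retires. Each admission uses a fresh slot of the child.
2. **Overflow.** A slot enters a set $U$, which is empty at the start of the phase, when it is pruned or owns $D$ edges of this phase. The present slots of $U$ form an overflow frame of level $\ell$ and capacity $\lfloor r/\psi\rfloor$, with inherited labels.
3. **Exposure.** An ordered pair $(v,u)$ of distinct present slots is *exposed* if $v\notin U$ and $u$ is not in the child frame of $v$'s cluster. An edge inserted for this pair has owner $v$ and target $u$.
4. **Rebuilding.** The phase ends when $|U|>r/\psi$. The run ends when more than $Kr/\psi^5$ of its edges have died. In either case all descendant frames are discarded, while their edges stay in the flow.

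Frames of capacity zero or level $L$ are omitted.

A slot is the target of at most $K$ usable edges from any one cluster. Each satellite admission needs at least $K/2$ new edges, so $A$ admits at most $2D|A|/K=40\psi|A|$ satellites. The stated capacities therefore suffice.

**Labels.** The labels of a child frame are computed independently of those of its parent. Define the residual of an edge $e=(u,v)$ by $h_e=g_e+p_u-p_v$.

At its first equilibrium, a core receives labels that make the residuals vanish on a breadth-first tree. Let $w(v)$ be $K$ plus the number of non-loop core edges at $v$. At each equilibrium, while some core slot satisfies

$$\Big|\sum_{e\text{ out of }v}h_e-\sum_{e\text{ into }v}h_e\Big|>\frac{\delta w(v)}{x_{\ell+1}}, \tag{3}$$

we change $p_v$ to make the left side zero. The sums run over core edges.

A satellite is labeled by making the residual vanish on one of its usable edges, called its *anchor*. The root frame is labeled in the same way, using live level-0 edges and $p_o=0$.

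**Tight arcs.** An arc $(u,v)$ joining an exposed pair, in either direction, is *tight* if

$$c_{uv}+p_u-p_v<\theta/x_\ell .$$

For efficiency, Appendix C sometimes replaces the target's label by a proxy. This keeps the error in $p_u-p_v$ below $\theta/x_\ell$. Consequently, for arcs joining exposed pairs,

$$\text{tight}\ \Rightarrow\ \bar c_{uv}<2\theta/x_\ell,\qquad\qquad \text{not tight}\ \Rightarrow\ \bar c_{uv}\ge0. \tag{4}$$

To insert a tight arc, we create a level-$(\ell+1)$ copy. We return its flow from $v$ to $u$ in equal shares along $K/\psi^8$ edge-disjoint paths of live level-$\ell$ edges.

### 2.4 Complexity Analysis

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns with high probability an integral feasible flow of cost at most $\mathrm{OPT}+N^{-a}$, using $O(N^{1+\varepsilon})$ NN operations and $O(N^{1+\varepsilon})$ further time. If the costs are integers, this flow is optimal.*

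The proof balances two estimates. An insertion raises the energy by at most $1/\Lambda$, whereas a reset lowers it by at least $1/32$. An entropy argument shows that, beyond an almost-linear initial allowance, there are at most $\sqrt\Lambda$ insertions per reset. A long epoch must therefore reduce the cost substantially. A short epoch ends with few edges and nonnegative slacks, which forces a small gap. The full proof is in Appendices B and C.

## 3 The Sparse Optimal Transport Problem

We access $C$ through NN structures for the complete bipartite graph directed from rows to columns.

**Assumption 2.** *The entries of $C$ and the parameter $\gamma$ lie in $[0,N^a]$. The marginals are positive rationals with a common denominator at most $N^a$.*

For $\gamma=0$, Theorem 1 applies after clearing denominators. For $\gamma>0$, we have the following result.

**Theorem 2.** *Let Assumption 2 hold with $\gamma>0$, and let $\Pi^*$ have $s$ nonzero entries. With high probability, Algorithm 2 returns a feasible plan $\Pi$ with $O(s\log^2N)$ nonzero entries and*

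$$\frac\gamma2\|\Pi-\Pi^*\|_F^2\le\Phi(\Pi)-\Phi(\Pi^*)\le N^{-a},$$

*using $O(sN^\varepsilon)$ NN operations and $O(sN^\varepsilon)$ further time.*

Put $\chi=\gamma nm+1$. Multiply the marginals and costs by an integer $Z=N^{O(1)}$ that clears the denominator and satisfies $Z^2N^{-a}\ge600\chi$. This multiplies $\Pi^*$ by $Z$ and the objective by $Z^2$. It now suffices to find an integer plan with gap at most $600\chi$.

The main device is to charge the quadratic penalty to random groups of entries. Let $\Pi$ be an integer plan with support $E$. For a threshold $\tau\ge1$, define

$$\omega_{ij}=\min\{1,\Pi_{ij}/\tau\},$$

and let $H_i$ be the least power of two that is at least $\max\{1,\sum_j\omega_{ij}\}$.

Give each column an independent uniform bit string. The first $\log_2H_i$ bits divide the columns into the $H_i$ *buckets* of row $i$.

Let $q$ be the piecewise linear interpolant of $t^2$ at $0,\pm1,\pm2,\pm4,\dots$, so that $t^2\le q(t)\le2t^2+1$. For feasible plans $\Pi+\Delta$, define

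$$Q(\Delta)=\langle C+\gamma\Pi,\Delta\rangle+\frac\gamma2\sum_{(i,j)\in E}q(\Delta_{ij})+\frac\gamma2\sum_i\sum_{B\text{ bucket of }i}q\Big(\sum_{j\in B,\ (i,j)\notin E}\Delta_{ij}\Big). \tag{5}$$

Entries of $\Delta$ outside $E$ are nonnegative, so $\Phi(\Pi+\Delta)\le\Phi(\Pi)+Q(\Delta)$. Lemma 8 minimizes $Q$ by means of Theorem 1.

---
**Algorithm 2** Output-sensitive QROT

1. Start from the north-west corner plan.
2. For each power of two $\tau\in[1,2Z]$, apply Lemma 8 with $O(\log N)$ independent choices of buckets. Let $d(\tau)$ be the largest decrease of $\Phi$ obtained.
3. If $d(1)\le48\chi$, return $\Pi/Z$.
4. Take the largest $\tau$ with $d(\tau)\ge d(1)/24$. Move to its best plan and go to step 2.

---

## 4 Related Work

**QROT solvers.** Lorenz et al. (2021) and the S5N paper apply semi-smooth Newton methods to the dual, and Pasechnyuk et al. (2023) study first-order methods. Hu et al. (2021) and Ding et al. (2026) obtain fast local convergence on degenerate projection problems. The convex flow framework of Chen et al. (2022) takes time almost linear in the number of arcs, which here is $nm$. Wiesel & Xu (2024) bound the support of the optimal plan for continuous marginals.

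**Geometric transport.** Table 1 lists the closest NN-based algorithms. Raghvendra et al. (2025) describe exact matching with subquadratically many NN queries as a major open problem. Theorem 1 gives an almost-linear count at inverse-polynomial accuracy. It does not settle exact optimization for arbitrary real costs. Near-linear schemes for Euclidean transport, such as that of Fox & Lu (2023), depend polynomially on the inverse accuracy. Cabello et al. (2023) combine biclique covers with fast maximum flow and solve planar bottleneck matching in time $O(N^{4/3+\varepsilon})$.

**Sources of the techniques.** Blikstad et al. (2022) solve bipartite matching with $\tilde O(N)$ OR queries by cutting planes. Their model does not charge for changing the queried set or for computation. Our accounting of insertions was prompted by the rules for adding and dropping constraints in Atkinson & Vaidya (1995). Descent by minimum-ratio cycles follows Chen et al. (2022; 2024), and van den Brand et al. (2020) use expanders to monitor potential differences.

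The entropy potential in Lemma 4 adapts the cut-matching analysis of Khandekar et al. (2007). The bucket estimate in Lemma 9 is the usual second-moment calculation for hashing. Algorithm 2 is in the spirit of fully corrective greedy methods (Shalev-Shwartz et al., 2010).

## 5 Geometric Examples

**Corollary 1.** *Let the rows and columns be arbitrary points, let Assumption 2 hold, and put $s=N$ if $\gamma=0$. With high probability, (1) can be solved to additive error $N^{-a}$ in total time*

1. *$O(sN^\varepsilon)$, for Euclidean or squared Euclidean cost in the plane, and for $\ell_1$ cost in any fixed dimension;*
2. *$O(sN^{1-2/(\lceil d/2\rceil+1)+\varepsilon})$, for squared Euclidean cost in any fixed dimension $d\ge3$.*

*Proof.* Multiple copies of a point can be kept in a heap, so each geometric structure holds at most $N$ points. An NN operation takes amortized time $O(N^\varepsilon)$ for planar Euclidean cost (Agarwal et al., 1999), and polylogarithmic time for $\ell_1$ cost by range trees.

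For squared Euclidean cost, a query is an extreme-point query in $\mathbb R^{d+1}$. Queries and updates then take amortized time $O(N^{1-2/(\lceil d/2\rceil+1)+\varepsilon})$ (Agarwal & Matoušek, 1995). Apply Theorems 1 and 2 with a smaller $\varepsilon$. ∎

The costs need not be continuous functions of the points.

**Corollary 2.** *Consider two planar point sets of equal size, with $N$ points in total and integer coordinates bounded by $N^a$. A perfect matching minimizing the longest Euclidean edge can be found with high probability in time $O(N^{1+\varepsilon})$.*

*Proof.* Use binary search on the integer squared radius $t$. Apply Theorem 1 with cost 0 when $\|x-y\|^2\le t$, and cost 1 otherwise.

An NN query needs the lightest stored point overall and the lightest one in a given disk. Keep the points in a weight-balanced search tree ordered by their weights, with an unweighted NN structure at each node. One descent answers the query, and partial rebuilding handles updates, both with polylogarithmic overhead. ∎

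## 6 Conclusion

For polynomially bounded data, QROT can be solved to inverse-polynomial accuracy with $O(N^\varepsilon)$ NN operations and further time per nonzero entry of its optimal plan. This is a complexity result. Its constants are very large, and we report no experiments. Two questions remain open here: whether a practical Newton-type method can achieve a similar bound, and whether the method can be made exact for arbitrary real costs.

## References

- P. K. Agarwal, A. Efrat, M. Sharir. Vertical decomposition of shallow levels in 3-dimensional arrangements and its applications. *SIAM J. Comput.*, 1999.
- P. K. Agarwal, K. Fox, D. Panigrahi, K. Varadarajan, A. Xiao. Faster algorithms for the geometric transportation problem. *SoCG*, 2017.
- P. K. Agarwal, J. Matoušek. Dynamic half-space range reporting and its applications. *Algorithmica*, 1995.
- D. S. Atkinson, P. M. Vaidya. A cutting plane algorithm for convex programming that uses analytic centers. *Math. Program.*, 1995.
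- J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. *FOCS*, 2022.
- M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. *AISTATS*, 2018.
- J. van den Brand et al. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.
- S. Cabello, S.-W. Cheng, O. Cheong, C. Knauer. Geometric matching and bottleneck problems. arXiv:2310.02637, 2023.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. *STOC*, 2024.
- C. Ding, F. Feng, X. Li. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551, 2026.
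- E. Fox, J. Lu. A deterministic near-linear time approximation scheme for geometric transportation. *FOCS*, 2023.
- H. Hu, H. Im, X. Li, H. Wolkowicz. A semismooth Newton-type method for the nearest doubly stochastic matrix problem. arXiv:2107.09631, 2021.
- R. Khandekar, S. Khot, L. Orecchia, N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
- R. Kyng, S. Meierhans, M. Probst Gutenberg. A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications. *STOC*, 2024.
- D. Lorenz, P. Manns, C. Meyer. Quadratically regularized optimal transport. *Appl. Math. Optim.*, 2021.
- D. Pasechnyuk, M. Persiianov, P. Dvurechensky, A. Gasnikov. Algorithms for Euclidean-regularised optimal transport. 2023.
- S. Raghvendra, P. Shirzadian, R. Sowle. Geometric bipartite matching based exact algorithms for server problems. arXiv:2504.06079, 2025.
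- T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. *SODA*, 2019.
- S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.
- R. Sharathkumar, P. K. Agarwal. Algorithms for the transportation problem in geometric settings. *SODA*, 2012.
- D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.
- P. M. Vaidya. Geometry helps in matching. *SIAM J. Comput.*, 1989.
- J. Wiesel, X. Xu. Sparsity of quadratically regularized optimal transport: bounds on concentration and bias. arXiv:2410.03425, 2024.

## A Additional Definitions and Known Results

In this appendix, $m$ bounds the number of vertices and edges of a multigraph. Lengths, inverse lengths and gradients are polynomially bounded.

**Fact 1** (minimum-ratio cycle solver; Chen et al., 2024). *For some $\kappa=m^{o(1)}$, a deterministic data structure maintains a flow under edge insertions, deletions, and changes to the lengths $l_e$ and gradients $g_e$. Given parameters $\delta,\Gamma,\xi$, a step does one of the following.*

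- *It certifies that $g^T\Delta\ge-\delta\sum_el_e|\Delta_e|$ for every circulation $\Delta$.*
- *It adds to the flow a circulation $\Delta$ with $g^T\Delta=-\Gamma$ and $\sum_el_e|\Delta_e|\le\kappa\Gamma/\delta$.*

*The flow on an edge can be read. An edge is reported once its length-weighted flow has changed by $\xi$ since its last report. Over $J$ steps there are at most $m^{o(1)}J\Gamma/(\delta\xi)$ reports. Initialization takes $m^{1+o(1)}$ time, and each operation or report takes amortized time $m^{o(1)}$.*

The volume of a vertex set is the sum of its degrees. A graph is a *$\phi$-expander* if every cut has at least $\phi$ times as many edges as the volume of its smaller side. In a cluster, edges leaving the cluster count as loops.

**Fact 2** (Saranurak & Wang, 2019). *In time $\tilde O(m/\phi)$, the vertices can be partitioned with high probability into $\phi$-expanders, with $O(\phi m\log^3m)$ edges between different parts.*

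*Under $k$ online edge deletions from a $\phi$-expander, one can maintain a growing pruned set of volume at most $20k/\phi$ whose complement is a $\phi/6$-expander. This takes total time $\tilde O(k/\phi^2)$.*

Their pruning theorem allows the deletion of a $\phi/10$ fraction of the edges. Beyond that point we prune the whole graph, which gives the constant 20.

**Fact 3** (Kyng et al., 2024). *After initialization in time $m^{1+o(1)}$, a deterministic data structure processes edge insertions and deletions in an undirected graph in time $m^{o(1)}$ each. It returns $m^{o(1)}$-approximate shortest paths in time $m^{o(1)}$ per path edge.*

**Fact 4** (cycle canceling with the dynamic trees of Sleator & Tarjan, 1983). *A flow on $m$ uncapacitated arcs with nonnegative costs can be converted in time $\tilde O(m)$ into a flow supported on a forest, with the same supplies and no larger cost.*

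A flow on a forest is integral whenever its supplies are.

## B Proofs of Theorems

### B.1 Technical Lemmas

We condition on the success of all expander decompositions. Each decomposed graph has at least $K=N^{\Omega(1)}$ edges, so the total failure probability can be made at most $N^{-a}$.

Lemmas 1 to 7 concern one epoch, in rescaled costs. Let $I$, $R$ and $J$ count the inserted edges, resets and cycle steps so far.

**Lemma 1.** *A cycle step lowers $P$ by at least $8\xi^2$, and a reset lowers it by at least $1/32$. At equilibrium, $f_e\bar c_e\le3$ for every edge.*

*Proof.* A cycle step has $\sum_e|\Delta_e|/z_e\le\kappa\Gamma/\delta=\xi$. The stored gradient differs from $\partial P/\partial f_e$ by at most $\xi/z_e$. Hence $P$ changes by at most $-10\xi^2+\xi^2+\xi^2/2$. A reset removes a quadratic term of size at least $1/32$.

For an unfrozen edge at equilibrium, $|g_e-c_e|\le1/(4z_e)$ and $f_e\le3z_e/2$. By (2), $|\bar c_e|\le1/z_e$, which gives the claim.

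Applying this to a live level-0 edge gives $|\pi_v-\pi_o|\le M+1/x_0\le2/x_0$ for every $v$. A frozen edge therefore has $\bar c_e\le5/x_0$ and $f_e<x_0/2$. ∎

**Lemma 2.** *Every frame constructed in Section 2.3 satisfies (F1) and (F2).*

*Proof.* For the root, this follows from the $K$ hub edges at each vertex and from (2). Overflow frames inherit both properties.

Consider a child frame with core $X$, and let $x$ be the reference value of its edges. Put $\phi=\psi^{-3}$. For $S\subset X$, let $\partial S$ be the set of core edges leaving $S$. By Fact 2,

$$|\partial S|\ge\frac\phi6\,w(S)\qquad\text{whenever }w(S)\le w(X)/2. \tag{6}$$

Since $w(v)\ge K$, removing $K/\psi^4$ edges leaves at least $\phi w(S)/12$ edges in each such cut. The weight of a ball therefore grows by a factor $1+\phi/12$ per step until it exceeds $w(X)/2$. So the remaining core has diameter $O(\phi^{-1}\log N)$. Each satellite has more than $K/2$ usable edges to the core, and one of them survives. This proves (F1).

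The relabeling loop terminates, because each step lowers $\sum_eh_e^2$ by at least $\delta^2w(v)/x^2$. Afterwards, put $y=p-\pi$. By (2) and the failure of (3),

$$\Big|\sum_{u\sim v}(y_v-y_u)\Big|\le 2\delta w(v)/x\qquad(v\in X),$$

where neighbors are counted with multiplicity.

Sum this over $S=\{y\ge t\}$, assuming $w(S)\le w(X)/2$. The drops of $y$ across $\partial S$ are positive, and by (6) their total is at most $12\delta|\partial S|/(\phi x)$. At least half of them are thus at most $24\delta/(\phi x)$. Lowering $t$ by this amount multiplies $w(S)$ by at least $1+\phi/12$.

Starting from $t=\max y$, after $O(\phi^{-1}\log N)$ repetitions $S$ has more than half the weight. The same argument applies from $\min y$ upward, and the two resulting sets intersect. Hence

$$\max y-\min y=O(\delta\psi^6\log N/x).$$

A satellite's value of $y$ differs from that of its anchor's owner by at most $\delta/x$. Since $\theta=\psi^7\delta$, (F2) follows. ∎

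**Lemma 3.** *Every insertion preserves feasibility, takes time $KN^{o(1)}$, and raises $P$ by at most $1/\Lambda$.*

*Proof.* A pair of level-0 edges is a circulation of cost $2Mx_0=1/\Lambda$.

Now consider a tight arc $(u,v)$ in a guard of level $\ell$. We maintain the structure of Fact 3 on the live edges of each level, with unit lengths. Query a path from $v$ to $u$, delete its edges temporarily, and repeat $k=K/\psi^8$ times. By (F1) and induction, each path has at most $\psi^4$ edges, because at most $k\psi^4=K/\psi^4$ edges are ever deleted.

Each path edge changes by a fraction $\Lambda/k\le1/8$ of its reference value, so its flow stays positive.

The whole change is a circulation, so we may add potential differences to its linear term. On the new edge the resulting coefficient is $\bar c_{uv}$. On each path edge it has absolute value at most $2\delta/x_\ell$, by (2). Using (4), the increase in $P$ is at most

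$$2\theta\Lambda+2\delta\Lambda\psi^4+\frac{k\psi^4}{2}\Big(\frac\Lambda k\Big)^2=\frac{2\psi^7+2\psi^4+\psi^{12}/2}{\Lambda^2}\le\frac1\Lambda.\qquad∎$$

**Lemma 4.** *Every run has $O(\psi\log N)$ phases.*

*Proof.* Let the capacity be $r$, and note that $r\le(41\psi)^LN\le N^2$. We show that at most $7\psi\ln r+4\psi$ phases end with $|U|>r/\psi$. It suffices to consider the run up to the first phase that would exceed this number.

Each phase inserts at most $Dr$ edges. Every graph that we decompose therefore has $O(\psi^2Kr\log N)$ edges. By Fact 2, at most $Kr$ of them join different clusters. Including dead edges, at most $2Kr$ edges from earlier phases of the run join different clusters of the current phase.

Call a completed phase *good* if fewer than $r/(4\psi)$ slots retire during it. Each slot retires only once, so at most $4\psi$ completed phases are not good.

Each slot has volume at least $K$, and at most $Kr/\psi^5$ deletions are processed. A phase therefore prunes at most $20r/\psi^2\le r/(4\psi)$ slots. At the end of a good phase, more than $r/(2\psi)$ present, unpruned slots own $D$ edges each. The set $F$ of edges usable at that moment satisfies

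$$|F|\ge\frac{Dr}{2\psi}-Kr=9Kr .$$

Associate a Markov step on the slots with each good phase. From $v$, choose each edge of $F$ owned by $v$ with probability $1/D$, and otherwise stay at $v$. After choosing an edge, cross to its target. Then choose uniformly an edge of $F$ with that target, and cross to its owner.

This step is symmetric, hence doubly stochastic. If one unit of mass starts at every slot, each edge of $F$ is crossed by total mass $2/D$.

Fix a good phase. Let $q_v$ be the distribution reached from $v$ by applying the steps of all earlier good phases, latest first. Let $A(v)$ be the current cluster of $v$. A walk that ends outside $A(v)$ must cross an earlier edge between different clusters. Hence

$$\sum_v\big(1-q_v(A(v))\big)\le4Kr/D. \tag{7}$$

For $e\in F$, write $v_e$ for its owner and $u_e$ for its target. Let $\bar q_u$ be the average of $q_{v_e}$ over the edges with target $u$. By concavity of entropy, including the current step raises the total entropy of the distributions $q_v$ by at least

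$$\frac1D\sum_{e\in F}\mathrm{KL}(q_{v_e}\,\|\,\bar q_{u_e}).$$

The variational inequality for relative entropy, applied to the indicator of a set $A$, gives

$$\mathrm{KL}(q\|\bar q)\ge q(A)-\ln\big(1+(\mathrm e-1)\bar q(A)\big)\ge q(A)-2\bar q(A).$$

Apply this with $A=A(v_e)$. Each slot owns at most $D$ edges, so (7) gives $\sum_eq_{v_e}(A(v_e))\ge|F|-4Kr$. Each target has at most $K$ usable edges from any one cluster, so $\sum_e\bar q_{u_e}(A(v_e))\le Kr$. The entropy gain is therefore at least

$$\frac{9Kr-4Kr-2Kr}{D}\ge\frac r{7\psi}.$$

The total entropy lies in $[0,r\ln r]$, so there are at most $7\psi\ln r$ good phases. ∎

**Lemma 5.** *The sum of the capacities of all runs is at most $\psi^{3L}(N+\psi^5R/K)$, and*

$$I\le\sqrt\Lambda\,(KN+R).$$

*Proof.* Arrange the runs in a forest. The first run of a non-root guard is a child of the run that created the guard. Every other run is a root of the forest.

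By Lemma 4, a run of capacity $r$ creates overflow frames of total capacity $O(r\log N)$ and child frames of total capacity $O(\psi^2r\log N)$. A downward path has fewer than $L$ steps to child frames. Between them it has at most $\log_\psi N^2=O(1)$ overflow steps. A tree whose root has capacity $r$ thus has total capacity at most $r\psi^{2L}\log^{O(1)}N\le r\psi^{3L}$.

One root has capacity $N$. Every other root of capacity $r$ follows a run in which more than $Kr/\psi^5$ edges died. Each death is a reset and belongs to at most one run. This proves the first bound.

A run of capacity $r$ inserts $O(Dr\psi\log N)\le\psi^3Kr$ edges. There are also at most $2(KN+R)$ level-0 edges. Hence $I\le\psi^{3L+9}(KN+R)=\sqrt\Lambda(KN+R)$. ∎

**Lemma 6.** *Let $\mathrm{gap}$ and $\mathrm{gap}'$ be the optimality gaps at the start of the epoch and at a later moment. Then*

$$R+512\,\xi^2J\le KN+64(\mathrm{gap}-\mathrm{gap}'). \tag{8}$$

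*The epoch ends with $I+R+J\le N\Lambda^{O(1)}$, and no edge of level $L$ is inserted.*

*Proof.* Initially $P$ equals the cost $P_0$. Lemma 5 gives $I/\Lambda\le(KN+R)/64$. By Lemmas 1 and 3,

$$P\le P_0+\frac I\Lambda-\frac R{32}-8\xi^2J\le P_0+\frac{KN}{64}-\frac R{64}-8\xi^2J .$$

The energy is at least the current cost, which proves (8). Since $\mathrm{gap}\le2\Lambda KN$ and $\mathrm{gap}'\ge0$, the bounds on $R$, $J$ and $I$ follow.

These estimates remain valid just after a first insertion of level $L$. In the original units, they bound the cost by $\mathrm{OPT}+2G\le3N^{2a+1}$. So at most $3N^a$ units of flow pass through the hub. Every directed cycle uses the hub, and hence no edge carries more than $4N^a$.

On the other hand, $G\ge N^{-a}$ gives $x_0\ge(4\Lambda^6N^{2a+2})^{-1}$. Thus $x_L=\Omega(N^{a+3})$, and such an insertion is impossible. ∎

**Lemma 7.** *In the original units, an epoch ends with gap at most $\big(1-\frac1{2\Lambda+2}\big)G$.*

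*Proof.* Consider the final equilibrium. We claim that every arc between present slots of any frame has nonnegative slack.

We use induction from the bottom of the tree of frames. By Lemma 6, a guard of level $L-1$ has no edges. All its pairs are exposed, so (4) applies. For any other guard, a pair lies in the overflow frame, lies in a child frame, or is exposed in some order. The claim follows from the induction hypothesis or from (4).

For the root frame, this says that all original arcs have nonnegative slack. Compare the current flow with an optimal flow $f^*$ on the original arcs. By Lemma 1,

$$\mathrm{gap}'=\sum_e\bar c_ef_e-\sum_e\bar c_ef^*_e\le3(N+I).$$

Put $Y=KN+\mathrm{gap}-\mathrm{gap}'$. By (8), $Y\ge KN/2$ and $KN+R\le64Y$. Lemma 5 now gives $\mathrm{gap}'\le3N+192\sqrt\Lambda\,Y\le\Lambda Y$. Therefore

$$\mathrm{gap}'\le\frac\Lambda{\Lambda+1}(KN+2\Lambda KN)=\Big(1-\frac1{2\Lambda+2}\Big)2\Lambda KN .$$

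Undoing the rescaling proves the lemma. ∎

The last two lemmas use the notation of Section 3, with $H=\sum_iH_i$. Every row and column meets $E$, so $H\le2|E|$ and $N\le2|E|$.

**Lemma 8.** *With high probability, using $O(|E|N^\varepsilon)$ NN operations and further time, we can find an integer plan $\Pi+\Delta$ with $Q(\Delta)\le\min Q+1$ and at most $H+m$ nonzero entries outside $E$.*

*Proof.* We express (5) as a flow problem from rows to columns.

For $(i,j)\in E$, the cost is a convex piecewise linear function of $\Pi_{ij}+\Delta_{ij}$. Represent it by $O(\log N)$ parallel arcs with integer capacities. Give each bucket of row $i$ a vertex, joined to $i$ by parallel arcs representing $\gamma q/2$. Adding one constant to all arcs leaving rows makes their costs nonnegative, without changing the minimizers.

A bucket vertex of row $i$ must reach each column $j$ of its bucket with $(i,j)\notin E$, at cost $C_{ij}$. Sort the columns by their bit strings. Over all buckets, the required sets form at most $H+|E|$ intervals. Split each interval into $O(\log N)$ dyadic ranges.

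For each dyadic range, create a complete bipartite *block*. It joins private copies of the bucket vertices using that range to private copies of its columns. Connect each copy to its original by a zero-cost arc, directed toward the columns.

Replace each arc $(u,v)$ of capacity $k$ by a new sink of demand $k$. The sink is reached from $u$ at the arc's cost and from $v$ at cost zero, and $k$ is added to the supply of $v$. Finally, use zero-cost binary trees to make the number of non-block arcs at each vertex bounded.

The resulting network is acyclic and uncapacitated. It has $O(|E|\log N)$ vertices and polynomially bounded data. Each vertex lies in at most one block and has $O(1)$ other arcs. An NN operation on the network therefore reduces to $O(1)$ NN operations for $C$, with a separate structure for each block, and $O(1)$ heap operations.

Apply Theorem 1 with adjusted constants. Then apply Fact 4 to the flow from buckets to columns. This preserves all bucket totals and does not increase $Q$. It leaves at most $H+m$ positive entries outside $E$. ∎

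**Lemma 9.** *Put $\Delta^*=\Pi^*-\Pi$ and $\mathcal G=\Phi(\Pi)-\Phi(\Pi^*)$. Let $\tau^*$ be the largest power of two not exceeding $\max\{1,\|\Delta^*\|_F/\sqrt s\}$.*

1. *If $\tau\in\{1,\tau^*\}$, then $\min Q\le-\mathcal G/12+3\gamma nm/2$ with probability at least $1/2$.*
2. *If $\tau\ge\tau^*$, then the support $E'$ produced by Lemma 8 satisfies $\sqrt{|E'|}\le\sqrt{|E|}+2\sqrt s$.*

*Proof.* Let $W$ be the sum of the squares of all arguments of $q$ in (5), evaluated at $\Delta^*$. Let $t_i=\sum_{j:(i,j)\notin E}\Pi^*_{ij}$. Two columns share a bucket of row $i$ with probability $1/H_i$, so

$$\mathbb E\,W\le\|\Delta^*\|_F^2+\sum_it_i^2/H_i .$$

The row sums of $\Delta^*$ vanish. We can therefore choose numbers $e_{ij}$ on $E$ with $\sum_je_{ij}=t_i$ and $0\le e_{ij}\le\max\{-\Delta^*_{ij},0\}\le\Pi_{ij}$. By the Cauchy–Schwarz inequality,

$$\frac{t_i^2}{H_i}\le\sum_j\frac{e_{ij}^2}{\omega_{ij}}\le\sum_je_{ij}^2+\tau t_i .$$

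If $\tau=1$, then $\omega_{ij}=1$ on $E$ and the last term is absent. If $\tau=\tau^*>1$, then $\tau\sum_it_i\le\tau\sqrt s\,\|\Delta^*\|_F\le\|\Delta^*\|_F^2$.

In both cases $\mathbb E\,W\le3\|\Delta^*\|_F^2$. So $W\le6\|\Delta^*\|_F^2$ with probability at least $1/2$.

We have $\langle C+\gamma\Pi,\Delta^*\rangle=-\mathcal G-\frac\gamma2\|\Delta^*\|_F^2$, and (5) contains at most $3nm$ terms involving $q$. On the event above,

$$Q(\Delta^*/12)\le-\frac{\mathcal G}{12}-\frac\gamma{24}\|\Delta^*\|_F^2+\frac\gamma2\Big(\frac{2W}{144}+3nm\Big)\le-\frac{\mathcal G}{12}+\frac32\gamma nm .$$

For the second claim, note that $\tau>\|\Delta^*\|_F/(2\sqrt s)$. Splitting $E$ according to the support of $\Pi^*$ gives

$$\sum_{ij}\omega_{ij}\le s+\sqrt{|E|}\,\|\Delta^*\|_F/\tau\le s+2\sqrt{s|E|}.$$

Since $H\le n+2\sum_{ij}\omega_{ij}$ and $N\le2s$,

$$|E'|\le|E|+H+m\le|E|+4\sqrt{s|E|}+4s.\qquad∎$$

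### B.2 Proof of Theorem 1

Let $f^*$ be an optimal flow on the original arcs, and let $f$ be any feasible flow in the network with the hub. Decompose $f-f^*$ into cycles of the residual graph of $f^*$.

Cycles avoiding the hub have nonnegative cost. A cycle through the hub costs at least $2N^{a+1}-N\cdot N^a\ge1$ per unit. Hence the hub does not change OPT, and an integral flow with gap below 1 does not use it.

The initial gap is at most $N^{2a+1}$. By Lemma 7, $G$ remains an upper bound on the gap, and the algorithm ends after $O(\Lambda\log N)$ epochs. The final flow is supported on a forest, so it is integral. Its gap is below $N^{-a}$, so it avoids the hub. For integer costs it is optimal.

By Appendix C, each epoch uses $N\Lambda^{O(1)}$ time and NN operations, with an absolute constant in the exponent. Choosing $\rho$ small enough in terms of $\varepsilon$ completes the proof. ∎

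### B.3 Proof of Theorem 2

Since $\|\Delta^*\|_F\le2Z$, the threshold $\tau^*$ is among those tried. By Lemmas 8 and 9, with high probability every round satisfies

$$d(1),\ d(\tau^*)\ \ge\ \mathcal G/12-2\chi .$$

If the algorithm stops, then $\mathcal G\le600\chi$, as required.

Otherwise $\mathcal G\ge d(1)>48\chi$, so both decreases are at least $\mathcal G/24$. In particular $d(\tau^*)\ge d(1)/24$, and the chosen threshold is at least $\tau^*$. The accepted step lowers the gap by at least $d(1)/24\ge\mathcal G/576$.

The initial gap is $N^{O(1)}$, so there are $O(\log N)$ rounds. Initially $|E|\le N\le2s$. The second part of Lemma 9 then gives $|E|=O(s\log^2N)$ throughout.

There are $O(\log^3N)$ calls to Lemma 8. Running them with a smaller $\varepsilon$ gives the stated cost. The bound on $\|\Pi-\Pi^*\|_F$ follows from the strong convexity of $\Phi$. ∎

## C Computing the Tight Arcs

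We bound the work in one epoch. All exponents of $\Lambda$ below are absolute constants.

**Flows and clusters.** By Lemmas 3 and 6 and Fact 1, cycle steps and insertions take time $N\Lambda^{O(1)}$. They cause $N\Lambda^{O(1)}$ changes of stored gradients.

By Lemmas 4 and 5, the graphs decomposed in all phases have total size $N\Lambda^{O(1)}$. The same bound therefore covers decomposition, pruning, and all arrivals, retirements and anchor changes.

**Labels.** Consider a core whose edges have reference value $x$, and the quantity $\mathcal E=x^2\sum_eh_e^2$.

After breadth-first initialization, (2) and the diameter bound in Lemma 2 give $|h_e|\le1/x$. The same inequality holds after each relabeling loop, by the bound on $p-\pi$ in that lemma.

The gradient of a live edge stays within $1/(4x)$ of its cost. Between two equilibria, each edge whose gradient changes therefore adds at most 3 to $\mathcal E$. Deletions do not increase $\mathcal E$.

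Relabeling $v$ takes time $O(w(v))$ and lowers $\mathcal E$ by at least $\delta^2w(v)$. So all core relabelings together take time $N\Lambda^{O(1)}$.

Each such relabeling changes at most $D$ satellite labels. Each label is inherited by $O(1)$ overflow frames, and it does not affect the labels of child frames. There are thus $N\Lambda^{O(1)}$ label changes in total.

**Exposed pairs.** A guard orders its clusters and builds a balanced binary tree over them. Each present slot outside $U$ is registered as an owner at all ancestors of its cluster, including the leaf.

For a present slot $u$, remove from this order the clusters whose child frames contain $u$. The remaining clusters form intervals. Register $u$ as a target at the $O(\log N)$ tree nodes that partition each interval. A pair of distinct slots is exposed exactly when its owner and target are registered at a common node. One change of membership alters $O(1)$ intervals.

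A slot may have many intervals, so we must avoid updating all of them whenever its label changes. Consider an interval that immediately follows a cluster of which $u$ is a satellite. For this interval we use a *proxy* label for $u$. It is the value that makes the residual vanish on that satellite's anchor, when the anchor's owner carries its label in the guard's own frame. The other intervals of $u$, at most two, use $p_u$.

The anchor's owner is present. By (2), the proxy adds an error of at most $\delta/x_{\ell+1}$ to that owner's label. Together with (F2), this proves (4).

Each slot owns at most $D$ anchors. One label change therefore updates $O(D\log N)$ registrations. One change of an anchor or of its gradient updates $O(\log N)$ registrations.

**Queries.** Each tree node keeps NN structures for its owners and for its targets, with weights $p$ and $-p$ for the two arc directions. A new or changed registration enters a global queue.

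At equilibrium, take a queued registration and query the opposite side of its node in both directions. If no tight arc is found, remove the registration from the queue. Otherwise insert the arc, and leave the registration queued.

A tight arc always has at least one queued registration. Indeed, whichever of its two registrations was removed later would otherwise have detected it. An empty queue therefore certifies that no tight arc exists.

Each pair of queries removes a queued registration or causes an insertion. The epoch consequently uses $N\Lambda^{O(1)}$ NN operations and $N\Lambda^{O(1)}$ further time.
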